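\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\bf Resampling at self-intersections:\\
how much the past can improve an MCMC algorithm}\\[10pt]
{\footnotesize (Claude. Autonomous unpublished manuscript)}
\end{center}

\noindent\textbf{Abstract}\\
We determine how much a Markov chain Monte Carlo sampler can gain by storing states it has visited and returning to them. Let $\tau$, $K$ and $Q$ be the largest value, the sum and the sum of squares of the relaxation times $1/(1-\lambda_j)$ of the chain. With $n\le Q$ transitions, room for $M$ states and access to the unnormalized target, the minimax mean squared error for a bounded function is of order
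$\min\{1,\ \tau/n,\ K/(nM)+Q/n^2\}$.
This rate is attained, without tuning, by a sampler that resamples from its past only when it runs into it. When $Q$ is of order $\tau^2$, the effective sample size is squared. The upper bound extends to non-reversible chains and to general state spaces. For unlimited memory, the lower bound holds even when the transition rule can be read.

\medskip
\noindent Key words: Monte Carlo methods, Resampling, Minimax rates, Time--memory trade-off, Kemeny's constant, Intersection time

\section{Introduction}\label{intro}

A Markov chain with relaxation time $\tau$ estimates the mean of a bounded function with mean squared error of order $\tau/n$ after $n$ steps. It does so while forgetting every state it has seen, and one expects a sampler that returns to those states to do better. Atchad\'e (2006) proposed restarting the chain at prescribed times from a point of its own past, or of the past of an auxiliary chain. That paper gives conditions under which the limit distribution is preserved, and reports large drops in autocorrelation. Related schemes are studied by Kou et al.\ (2006) and Andrieu et al.\ (2011).

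Whether the estimates become more accurate is a separate question. Atchad\'e (2010) showed that the equi-energy sampler is never more efficient than the limiting kernel it imitates. Schmidler and Woodard (2011) bounded from below the time such methods need to find a mode. The positive results concern particular targets (Pillai and Smith 2013), or the limit $n\to\infty$ on a fixed state space (Doshi et al.\ 2023; Ding and Anantharam 2026). We know of no result that says, for a run of given length, how much can be gained from the past and how much of it must be stored.

This paper answers both questions. For a reversible chain with non-unit eigenvalues $\lambda_j\ge0$, put $b_j=1/(1-\lambda_j)$ and
\begin{equation}\label{tKQ}
\tau=\max_j b_j,\qquad K=\sum_j b_j,\qquad Q=\sum_j b_j^2 .
\end{equation}
The sum $K$ is Kemeny's constant, the mean hitting time between two states drawn from the target. For lazy transitive chains, $\sqrt Q$ is the order of the time at which two independent paths first intersect (Peres et al.\ 2017). Consider all procedures that make $n\le Q$ calls to the kernel, hold $M$ states, and can evaluate the target up to a constant. We prove that their minimax mean squared error is, up to absolute constants,
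\begin{equation}\label{law}
\rho(n,M)=\min\left\{1,\ \frac{\tau}{n},\ \frac{K}{nM}+\frac{Q}{n^2}\right\}.
\end{equation}

So in the worst case the past is of no use until the run is longer than $Q/\tau$ and more than $K/\tau$ states are stored. No choice of resampling times, weights or interactions changes this. Beyond these thresholds the gain is polynomial. A root mean squared error $\eps\ge Q^{-1/2}$ costs $\sqrt Q/\eps$ transitions, against $\tau/\eps^2$ for the plain chain. The gain can begin when only a vanishing fraction of the space has been visited. The rule that achieves it uses no schedule: the sampler resamples, with weights proportional to the target, when it finds itself at a stored state.

Several ingredients have a history. Our resampling move amounts to collapsing a set of states to a point (Aldous and Fill 2002). Avrachenkov et al.\ (2015) use such a ``super-node'', possibly chosen from a preliminary crawl, to estimate averages on networks. They note that it can remove a bottleneck, and bound the variance through the spectral gap. This is the closest algorithm to ours. Stored landmarks trade space for time in graph connectivity (Broder et al.\ 1994). Collisions and intersections of walks are used to estimate the size of a graph (Katzir et al.\ 2011; Ben-Hamou et al.\ 2018). The closest lower bound is that of Chierichetti and Haddadan (2018) for averages on graphs. It is expressed through the mixing time and the degree, and is matched by an algorithm with constant memory. What is new here is the law (\ref{law}), in both directions.

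Section \ref{past} describes the sampler and bounds its error. Section \ref{lower} shows that no other use of the past does better. Section \ref{smooth} treats general state spaces, and Section \ref{examples} works out three examples. The proofs are collected in Section \ref{proofs}.

\section{Resampling at self-intersections}\label{past}

Let $\X$ be finite and let $\pi\propto h$, where $h>0$ can be evaluated. Let $P$ be an irreducible kernel with invariant distribution $\pi$. We want to estimate $\pi(f)$ for some $f:\X\to[0,1]$.

A toy example shows the mechanism. The space consists of two wells, each with of the order of $N$ states, and $h$ is constant. At each step the chain is redrawn uniformly in its current well, except that with probability $1/\tau$ it is redrawn from the whole space. The plain chain learns the relative size of the wells from its $n/\tau$ crossings. Now store a set $S$ of past states. A point drawn from $S$ falls in a well with probability proportional to the number of states stored there, so it inherits the error of the first run. But the rate at which the chain runs into $S$ inside a well is proportional to the same number. If we resample only at those moments, the two errors cancel exactly. There are about $n|S|/N$ such moments, and each is worth a fresh crossing.

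\begin{algo}[MCMC with resampling at self-intersections]\label{algo1}
Fix $n$ and $M$.
\begin{description}
\item[(i)] Run $Y_1,\ldots,Y_n$ with kernel $P$. Store the states $Z_1,\ldots,Z_M$ found at $M$ independent uniform times in $\{1,\ldots,n\}$, drawn in advance. Let $S=\{Z_1,\ldots,Z_M\}$ and $\pi_S(x)=h(x)\one_S(x)/\sum_{z\in S}h(z)$.
\item[(ii)] Choose $X_1$. Given $X_t$, with probability $1/2$ draw $X_{t+1}$ from $P(X_t,\cdot)$. Otherwise draw $X_{t+1}$ from $\pi_S$ if $X_t\in S$, and set $X_{t+1}=X_t$ if $X_t\notin S$.
\item[(iii)] Return $\hat f=n^{-1}\sum_{t=1}^nf(X_t)$.
\end{description}
\end{algo}

The kernel of step (ii) leaves $\pi$ invariant for every $S$. With a hash table and an alias table, each step costs $O(1)$ operations besides the calls to $P$ and $f$.

\subsection{Theoretical discussion}

We write $\ip uv=\pi(uv)$ and $\|\cdot\|$ for the associated norm. The Dirichlet form of a $\pi$-invariant kernel $W$ is
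\[
\D_W(u)=\ip u{(I-W)u}=\frac12\iint\pi(dx)W(x,dy)\,(u(x)-u(y))^2,
\]
and $\D=\D_P$. The letters $c$ and $C$ denote positive absolute constants. Reversibility is not needed. We only assume the following.

\medskip
\noindent\textbf{Assumption (A):} \textit{$2P-I$ is a contraction of $L^2(\pi)$. Equivalently, $\D(u)\le\|u\|^2-\|Pu\|^2$ for all $u$.}
\medskip

This holds for every lazy chain and for every reversible chain with nonnegative spectrum. It is preserved under mixtures of kernels. Let $1/b_1\le1/b_2\le\cdots$ be the eigenvalues of the form $\D$ on functions of mean zero. Then $b_j\ge1$, and we define $\tau$, $K$ and $Q$ by (\ref{tKQ}).

The quality of a nonempty set $S$ is measured by
\[
\Lambda(S)=\sup_{v\ne0}\frac{\pi(v)^2}{\D(v)+\pi(v^2\one_S)} .
\]
For reversible $P$, $2\Lambda(S)$ is the mean time to the first resampling from a stationary start.

\begin{theorem}\label{thmS}
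Assume (A), and run step (ii) with any fixed nonempty set $S$.
\begin{description}
\item[(a)] If $X_1\sim\pi$, then $\E(\hat f-\pi(f))^2\le\min\{2\tau,\,8\Lambda(S)\}/n$.
\item[(b)] If $X_1\sim\pi_S$, then $\E(\hat f-\pi(f))^2\le20\Lambda(S)/n$.
\end{description}
\end{theorem}
\begin{proof}See Section \ref{pfupper}.\end{proof}

Thus $S$ may come from any auxiliary process, whose law need not be known. The next theorem shows that the past of the chain itself is a good choice.

Let $\A=(A_i)$ be a partition of $\X$ into wells. Let $\D_i$ be the part of the double sum $\D$ in which both $x$ and $y$ lie in $A_i$. Let $1/b_{ij}$ be its eigenvalues on the mean-zero functions of $L^2(\pi)$ supported in $A_i$, and put $K_\A=\sum_{i,j}b_{ij}$ and $Q_\A=\sum_{i,j}b_{ij}^2$.

\begin{theorem}\label{thmup}
Assume (A) and $Y_1\sim\pi$. Let $X_1$ be drawn either from $\pi_S$, or from $\pi$ independently of step (i). Then
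\begin{equation}\label{up1}
\E(\hat f-\pi(f))^2\le\frac{20}n\left(1+\frac{2K}M+\frac{8Q}n\right).
\end{equation}
Moreover, for every partition $\A$,
\begin{equation}\label{up2}
\E(\hat f-\pi(f))^2\le\frac{20}n\left(1+\frac{32K_\A}M+\frac{128Q_\A}n\right)
+\sum_i\left(e^{-n\pi(A_i)/(96\tau)}+e^{-M\pi(A_i)/16}\right).
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{pfupper}.\end{proof}

The algorithm does not know the partition. By (\ref{up2}), barriers between wells of appreciable mass matter only until the wells have been found. With $X_1\sim\pi_S$, a single chain suffices and the sampler uses only its own past. If that chain starts at an arbitrary $x$ and is given a burn-in of $B$ steps, both bounds increase by at most $\|P^B(x,\cdot)-\pi\|_{TV}$, because the squared error is at most $1$.

\section{Resampling in an arbitrary way}\label{lower}

We now allow every use of the past. An \emph{instance} is a triple $(h,P,f)$ as in Section \ref{past}, on any finite set, with $P$ satisfying (A).

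A \emph{procedure with budget $(n,M)$} has $M$ registers, each able to hold one state. It is offered $n+2$ states in turn. The first two are independent draws from $\pi$. Each later one is drawn from $P(x,\cdot)$, where $x$ is the content of a register of its choice. When $y$ is offered, the procedure learns $h(y)$, $f(y)$ and which registers hold $y$, and it may put $y$ in a register. It may copy registers, toss coins, and remember and compute without limit. At the end it returns an estimate of $\pi(f)$.

The model covers restarts from the past with any schedule and any weights. It also covers interacting populations of $M$ walkers, splitting and killing, Metropolis filters applied to $P$, and any reweighting of the output. For $M\ge n+2$ there is no restriction on memory. The registers play the role of the pebbles of Cook and Rackoff (1980). Azarmehr et al.\ (2026) study a related model of rewinding for a different problem.

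\subsection{Theoretical discussion}

Call a triple of positive numbers $(\tau,K,Q)$ \emph{admissible} if $\max(K,\tau^2)\le Q\le\tau K$. The triple of any chain satisfying (A) is admissible. Let $\mathcal C(\tau,K,Q)$ be the class of instances whose three quantities are at most $\tau$, $K$ and $Q$. Let $\mathcal R(n,M)$ be the infimum, over procedures with budget $(n,M)$, of the worst-case mean squared error on this class. The procedure may know the class. Our main result is the following.

\begin{theorem}\label{thmmain}
For every admissible triple, every $M\ge3$ and every $1\le n\le Q$,
\[
c\,\rho(n,M)\le\mathcal R(n,M)\le C\,\rho(n,M),
\]
where $\rho$ is given by (\ref{law}). The lower bound already holds for reversible chains. The upper bound is attained by Algorithm \ref{algo1}, which does not use $(\tau,K,Q)$.
\end{theorem}
\begin{proof}See Section \ref{pflower}.\end{proof}

When $n\ge Q$ and $M\ge K$, the bound (\ref{up1}) is $220/n$, the order of independent sampling. So with enough memory, the theorem covers the whole passage from the accuracy of the plain chain to that of independent draws. Knowing the entire spectrum would change little.

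\begin{corollary}\label{cor}
Fix $b_1\ge\cdots\ge b_L\ge1$ and define $\tau$ and $Q$ by (\ref{tKQ}). Consider the instances with at most $L+1$ states whose $j$th relaxation time is at most $b_j$ for every $j$. For $n\le Q$ and unlimited memory, the minimax mean squared error lies between
\[
c\min\Big\{1,\frac\tau n,\frac{Q}{n^2\log_2(2\tau)}\Big\}
\qquad\text{and}\qquad
C\min\Big\{1,\frac\tau n,\frac Q{n^2}\Big\}.
\]
\end{corollary}

Reading the target is essential. In particular, uniform resampling from the past cannot improve the worst-case order of the error under any schedule.

\begin{proposition}\label{blind}
A procedure that ignores the values of $h$ has worst-case mean squared error at least $c\min\{1,\tau/n\}$ on every admissible class, whatever $M$.
\end{proposition}

Both statements are proved in Section \ref{pflower}.

One may suspect that the term $Q/n^2$ comes from treating $P$ as a black box. It does not. Let $P$ be the lazy simple random walk on a connected $5$-regular graph, with loops and multiple edges allowed. A \emph{crawler} receives two uniform vertices and makes $n$ queries. Each query names a vertex already met, and reveals all its neighbours and their values of $f$. Names of vertices carry no information beyond equality, and memory is unlimited.

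\begin{theorem}\label{thmgraph}
There is an absolute constant $C_0$ with the following property. Let $C_0\le\tau\le\sqrt Q$ and $1\le n\le Q/C_0$. Over the graphs with $b_1\le\tau$ and $\sum_jb_j^2\le Q$, and over all $f$ with values in $[0,1]$, the minimax mean squared error of a crawler is of order $\min\{1,\tau/n,Q/n^2\}$.
\end{theorem}
\begin{proof}See Section \ref{pfgraph}.\end{proof}

These lower bounds are worst-case statements, and they leave room for methods that exploit further structure of the target. We prove the memory term $K/(nM)$ for registers. We do not prove it for memory counted in bits.

\section{Resampling from a smoothed past}\label{smooth}

On a continuous space the chain does not revisit its past, and intersections must be replaced by near misses. Let $\pi(dx)\propto h(x)\lambda(dx)$ with $h>0$, on a countably generated space. Let $T(z,dy)=\varphi(z,y)\lambda(dy)$ be a kernel whose density can be evaluated, for instance a random walk proposal.

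\begin{algo}[MCMC with resampling from a smoothed past]\label{algo2}
Obtain $Z_1,\ldots,Z_M$ as in Algorithm \ref{algo1} and put $q(y)=M^{-1}\sum_i\varphi(Z_i,y)$. Given $X_t=x$:
\begin{description}
\item[(i)] With probability $1/2$, draw $X_{t+1}$ from $P(x,\cdot)$.
\item[(ii)] Otherwise pick $i$ uniformly and propose $y\sim T(Z_i,\cdot)$. Accept it with probability $\min\{1,h(y)q(x)/(h(x)q(y))\}$.
\end{description}
Return $\hat f=n^{-1}\sum_{t=1}^nf(X_t)$.
\end{algo}

This is the general scheme of Atchad\'e (2006, Section 3), with the acceptance ratio computed from the actual proposal and not from its limit. Proposals of this kind appear in Chauveau and Vandekerkhove (2002) and Lindsey et al.\ (2022). Our analysis does not need $q$ to be close to $\pi$, and almost all proposals may be rejected. A direct evaluation of $q$ takes $M$ evaluations of $\varphi$.

\subsection{Theoretical discussion}

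Put $\bar\varphi(y)=\int\pi(dz)\varphi(z,y)$ and $\kappa(z,y)=\varphi(z,y)/\bar\varphi(y)$.

\medskip
\noindent\textbf{Assumption (A0):} \textit{$\Var_\pi(u)\le\tau\D(u)$ for all $u\in L^2(\pi)$; $\pi T\ge a\pi$ for some $a>0$; and $\kappa\in L^2(\pi\otimes\pi)$.}
\medskip

Let $\Pi$ be the projection on the constants and $G=(I-\frac12(P+P^*)+\Pi)^{-1}$. Under (A) and (A0), $I\le G\le\tau I$. Let $Bu(y)=\int\kappa(z,y)u(z)\pi(dz)$. Using Hilbert--Schmidt norms, define
\[
K_T=\|G^{1/2}B\|_{HS}^2,\qquad Q_T=\|G^{1/2}BG^{1/2}\|_{HS}^2 .
\]
On a finite space with $T=I$, these equal $K+1$ and $Q+1$. In general $K_T\le\tau\|\kappa\|^2$ and $Q_T\le\tau^2\|\kappa\|^2$.

\begin{theorem}\label{thmgen}
Assume (A) and (A0), and let $Y_1$ and $X_1$ be independent draws from $\pi$. For every measurable $f:\X\to[0,1]$, Algorithm \ref{algo2} is unbiased and
\[
\E(\hat f-\pi(f))^2\le\min\left\{\frac{2\tau}n,\ \frac C{an}\Big(1+\frac{K_T+\tau}M+\frac{Q_T+\tau^2}n\Big)\right\}.
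\]
\end{theorem}
\begin{proof}See Section \ref{pfgen}.\end{proof}

\section{Examples}\label{examples}

The examples are computed from the theorems. We report no simulations.

\subsection{Two wells}
In the toy example of Section \ref{past}, take $\tau=\sqrt N$. Then $K$ and $Q$ are of order $N$. At $n=N^{3/4}$, Algorithm \ref{algo1} with $M=n$ has mean squared error $O(N^{-1/2})$. By Lemma \ref{cliques} below, every procedure that holds at most $\sqrt N$ states has worst-case error at least $cN^{-1/4}$, as does the plain chain. This separates samplers with a long memory, by a polynomial factor, from all population samplers of moderate size.

\subsection{Random walks on tori}
For the lazy walk on $\mathbb Z_L^d$ with $d$ fixed, $\tau\asymp L^2$. The sum $Q$ is of order $L^4$ for $d\le3$, $L^4\log L$ for $d=4$, and $L^d$ for $d\ge5$. For $d\le3$ and $M=n$, the effective sample size $n/\tau$ therefore becomes at least of order $\min\{(n/\tau)^2,n\}$. For $d\ge5$ the bound improves on $\tau/n$ from $n\asymp L^{d-2}$ on, when a fraction of order $L^{-2}$ of the torus has been seen.

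\subsection{Gaussian mixtures}
Let $\pi$ be any mixture of $k$ Gaussians $N(m_i,I_d)$, and let $T(z,\cdot)=N(z,I_d)$. Comparing components gives $\pi T\ge2^{-d/2}\pi$. For a single component, $\iint\pi(dz)\varphi(z,y)^2/\bar\varphi(y)\,dy=2^d$. For the mixture this integral is at most $k2^d$, so $\|\kappa\|^2\le k2^{3d/2}$. For any kernel $P$ satisfying (A) with relaxation time $\tau$, and $M=n$, Theorem \ref{thmgen} gives
\[
\E(\hat f-\pi(f))^2\le Ck4^d\Big(\frac1n+\frac{\tau^2}{n^2}\Big),
\]
whatever the weights and locations of the modes.

\section{Proofs of the theorems}\label{proofs}

Write $\bar f=f-\pi(f)$, and let $\mu=M^{-1}\sum_i\delta_{Z_i}$ be the empirical measure of the stored states.

\subsection{Proofs of Theorems \ref{thmS} and \ref{thmup}}\label{pfupper}

The first lemma is a form of the standard $H_{-1}$ bound (Komorowski et al.\ 2012). It holds on any state space.

\begin{lemma}\label{var}
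Let $(X_t)$ be a stationary chain whose kernel $W$ satisfies (A). Suppose that $\pi(g)=0$ and $\ip gu^2\le V\D_W(u)$ for all $u$. Then $\E\big(\sum_{t=1}^ng(X_t)\big)^2\le4nV$. If $W=P$ and $Y_1\sim\pi$, then also
\begin{equation}\label{archive}
\E\,\mu(g)^2\le\frac{\|g\|^2}M+\frac{4V}n .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the second moment in question. Put $u_0=0$ and $u_t=g+Wu_{t-1}$. Expanding the square and using (A),
\[
\Sigma=\sum_{t=1}^n\big(2\ip g{u_t}-\|g\|^2\big)
=\sum_{t=1}^n\big(\|u_t\|^2-\|Wu_{t-1}\|^2\big)\ge\sum_{t=1}^n\D_W(u_t).
\]
Hence $\Sigma\le2\sum_t\sqrt{V\D_W(u_t)}\le2\sqrt{nV\Sigma}$, which is the first claim. Given the path $Y$, the $Z_i$ are independent and uniform on it. So the conditional mean of $\mu(g)^2$ is at most $(Mn)^{-1}\sum_tg(Y_t)^2+(n^{-1}\sum_tg(Y_t))^2$, and (\ref{archive}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}]
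The kernel of step (ii) is $W=(P+R)/2$, where $Ru=\one_S\pi_S(u)+\one_{S^c}u$. The operator $R$ is an orthogonal projection, so $W$ satisfies (A). Also $2\D_W=\D+\D_R$, with $\D_R(u)=\pi(\one_S(u-\pi_S(u))^2)$.

(a) Given $u$, let $v=|u-\pi_S(u)|$. Since $\pi(\bar f)=0$ and $|\bar f|\le1$, we have $|\ip{\bar f}u|\le\pi(v)$. Moreover $\D(v)\le\D(u)$ and $\pi(v^2\one_S)=\D_R(u)$. Therefore $\ip{\bar f}u^2\le2\Lambda(S)\D_W(u)$. We also have
\begin{equation}\label{plain}
\ip{\bar f}u^2\le\tfrac14\Var_\pi(u)\le\tfrac\tau2\D_W(u).
\end{equation}
Lemma \ref{var} gives both bounds.

(b) Start from $\pi$, and let $\zeta$ be the number of steps up to and including the first draw from $\pi_S$. Let $W_0=\frac12P+\frac12\one_{S^c}$, where the indicator acts by multiplication. The function $v(x)=\E(\zeta\mid X_1=x)$ is finite and solves $(I-W_0)v=1$. Hence
\[
\pi(v)=\ip v{(I-W_0)v}=\tfrac12\big(\D(v)+\pi(v^2\one_S)\big)\ge\frac{\pi(v)^2}{2\Lambda(S)},
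\]
so $\E\zeta\le2\Lambda(S)$. The process $(X_{\zeta+t})_{t\ge1}$ is the chain started from $\pi_S$. The sums of $f$ over the first $n$ terms of the two processes differ by at most $\min(\zeta,n)\le\sqrt{n\zeta}$. By (a), the mean squared error from $\pi_S$ is at most $16\Lambda(S)/n+2\E\zeta/n\le20\Lambda(S)/n$.
\end{proof}

For (\ref{up2}) we need a lower tail bound of the type proved by Lezaud (1998).

\begin{lemma}\label{tail}
Assume (A) and $Y_1\sim\pi$. If $\pi(A)=p$, then $\Pr(\mu(A)<p/4)\le e^{-np/(96\tau)}+e^{-Mp/16}$.
\end{lemma}
\begin{proof}
Put $\gamma=1/(4\tau)\le1/4$ and define $s$ by $1-e^{-2s}=\gamma$, so that $s\le2\gamma/3$. Let $J$ be multiplication by $e^{-s\one_A}$. Take $u$ with $\|u\|=1$, and put $\sigma^2=\Var_\pi(u)$ and $w=Pu$. By (A), $\|w\|^2\le1-\sigma^2/\tau$. Pointwise, $w^2\ge\frac34\pi(u)^2-3(w-\pi(u))^2$. Since $\Var_\pi(w)\le\sigma^2$, this gives $\pi(\one_Aw^2)\ge\frac34p-4\sigma^2$. Thus
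\[
\|JPu\|^2=\|w\|^2-\gamma\pi(\one_Aw^2)\le1-\tfrac34\gamma p .
\]
It follows that $\E e^{-s\sum_t\one_A(Y_t)}=\ip1{(JP)^n1}\le e^{-3\gamma pn/8}$. By Markov's inequality, $\sum_t\one_A(Y_t)\le np/2$ has probability at most $e^{-\gamma pn/24}$. Outside this event, $M\mu(A)$ is conditionally binomial with mean at least $Mp/2$. The Chernoff bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmup}]
Fix a partition for which all $b_{ij}$ are finite. Let $e_{ij}$ be the corresponding orthonormal eigenfunctions. Then
\begin{equation}\label{decomp}
\D(u)\ge\sum_i\D_i(u)=\sum_{i,j}\ip u{e_{ij}}^2/b_{ij}.
\end{equation}
Taking $u=e_{ij}$ and using (A) shows that $b_{ij}\ge1$. By (\ref{decomp}) and (\ref{archive}),
\begin{equation}\label{moment}
\E\sum_{i,j}b_{ij}\,\mu(e_{ij})^2\le K_\A/M+4Q_\A/n .
\end{equation}

Let $\nu$ be any probability on $S$ with $\nu(A_i)=\pi(A_i)$ for all $i$. Its density with respect to $\pi$ is $1+\xi$, where $\xi=\sum_{i,j}\nu(e_{ij})e_{ij}$. The density vanishes outside $S$. So for every $v$,
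\[
|\pi(v)|=\big|\ip{1+\xi}{v\one_S}-\ip\xi v\big|
\le\big(1+\|\xi\|^2\big)^{1/2}\pi(v^2\one_S)^{1/2}
+\Big(\sum_{i,j}b_{ij}\nu(e_{ij})^2\Big)^{1/2}\D(v)^{1/2}.
\]
By the Cauchy--Schwarz inequality and $b_{ij}\ge1$,
\begin{equation}\label{key}
\Lambda(S)\le1+2\sum_{i,j}b_{ij}\,\nu(e_{ij})^2 .
\end{equation}

For the trivial partition, take $\nu=\mu$. Then (\ref{moment}) and (\ref{key}) give $\E\Lambda(S)\le1+2K/M+8Q/n$. Theorem \ref{thmS}, applied conditionally on $S$, gives (\ref{up1}).

For a general partition, consider the event that $\mu(A_i)\ge\pi(A_i)/4$ for all $i$. On it, take $\nu=\sum_i\pi(A_i)\mu(\cdot\mid A_i)$. Then $|\nu(e_{ij})|\le4|\mu(e_{ij})|$, and the same argument gives the first term of (\ref{up2}). Off this event the squared error is at most $1$, and Lemma \ref{tail} gives the second term.
\end{proof}

\subsection{Proof of Theorem \ref{thmmain} and its companions}\label{pflower}

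We use three elementary facts. The first is Le Cam's two-point bound. Suppose that $\pi(f)=1/2$ under a null hypothesis and $\pi(f)=(1+\eps)/2$ under an alternative. Suppose that the Kullback--Leibler divergence of the observations, alternative relative to null, is at most $1/4$. By Pinsker's inequality the total variation distance is at most $1/2$. So for any estimator,
\begin{equation}\label{lecam}
\text{the two probabilities of an error of at least $\eps/4$ sum to at least $1/2$.}
\end{equation}
The second is that this divergence is at most the expected sum of the $\chi^2$ divergences of the successive conditional laws. The third is that a Bernoulli law with parameter $j/L'$ has $\chi^2$ divergence
\begin{equation}\label{chi}
\frac j{L-j}\Big(\frac L{L'}-1\Big)^2
\end{equation}
from the one with parameter $j/L$. Giving extra information to a procedure can only help it, and we condition on its private coins throughout.

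\begin{lemma}\label{cliques}
Let $1\le\beta\le\alpha$ and let $N$ be an integer. Put
\[
J=\lceil2n/\beta\rceil,\qquad m=\min(M,J+2),\qquad F=4+2J\beta/\alpha+4Jm/N .
\]
Suppose that $m\le N/2$ and $F\le N^2/4$. Then every procedure with budget $(n,M)$ has mean squared error at least $c/F$ on some reversible instance with $2N$ states, $b_1=\alpha$ and $b_2=\cdots=b_{2N-1}=\beta$.
\end{lemma}
\begin{proof}
Let $\eps=\lfloor N/(2\sqrt F)\rfloor/N$. Then $1/(4\sqrt F)\le\eps\le1/(2\sqrt F)\le1/4$. The space is the union of two sides $V_+$ and $V_-$. Both have $N$ states under the null, and $|V_\pm|=N(1\pm\eps)$ under the alternative. Take $h\equiv1$ and $f=\one_{V_+}$.

With probability $1-1/\beta$ the chain holds, and otherwise it moves. A move is \emph{global} with probability $\beta/\alpha$, and then goes to a uniform point of the space. Otherwise it is \emph{local}, and goes to a uniform point of the current side. This kernel is symmetric, satisfies (A), and has the stated spectrum.

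The times of the moves do not depend on the procedure. With probability at least $1/2$ there are at most $J$ of them. Reveal these times and condition on such a choice. The holding steps then carry no information. Reveal also whether each move is local or global. The past observations determine which registers are equal and on which side each lies. The registers hold at most $m$ distinct states.

Consider a local move in a side where $j\le m$ states are stored. It hits one of them with probability $j/N$ under the null and $j/(N(1\pm\eps))$ under the alternative. Given a hit, the state hit is uniform under both. By (\ref{chi}), the $\chi^2$ divergence is at most $(2m/N)(4\eps/3)^2\le4\eps^2m/N$.

Consider a global move, or one of the two initial draws. Each stored state has probability $1/(2N)$ under both hypotheses. Each of the two outcomes ``an unstored state of $V_\pm$'' has probability at least $1/4$ under the null, and this changes by $\eps/2$ under the alternative. The $\chi^2$ divergence is at most $2\eps^2$.

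The total divergence is therefore at most $\eps^2F\le1/4$. By (\ref{lecam}), and after removing the conditioning, one of the two instances gives an error of at least $\eps/4$ with probability at least $1/8$.
\end{proof}

\begin{lemma}\label{free}
Let $1\le\beta\le\alpha$ and let $L\ge1$ be an integer. Every procedure with $n$ calls and any memory has mean squared error at least $c\min\{1,\alpha/n,L\beta^2/n^2\}$ on some reversible instance with at most $L+1$ states, $b_1\le\alpha$, and $b_j\le\beta$ for $j\ge2$.
\end{lemma}
\begin{proof}
First take $L$ light states, each of mass $p=\beta/(4\max(n,L\beta))$, and one heavy state with the remaining mass. Let $P(x,\cdot)=(1-1/\beta)\delta_x+\pi/\beta$, so that all $b_j$ equal $\beta$. Let $f$ vanish at the heavy state and take independent fair values in $\{0,1\}$ at the light ones. Whatever the procedure does, a given light state is offered with probability at most $2p+np/\beta\le3/4$. The values of $f$ at the states never offered remain independent and fair given everything observed. So the mean squared error, averaged over $f$, is at least
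\[
\frac L4\cdot\frac{p^2}4=\frac1{256}\min\Big\{\frac{L\beta^2}{n^2},\frac1L\Big\}.
\]
This proves the lemma if $L\le10^4$ or $n\ge10^{-4}L\beta$.

In the remaining case, apply Lemma \ref{cliques} with $N=\lfloor L/2\rfloor$. We have $m\le J+2\le2n/\beta+3\le5\cdot10^{-4}L\le N/2$, and $F\le4+4J\le2N\le N^2/4$. Finally $F\le C(1+n/\alpha+n^2/(L\beta^2))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
For the upper bound, run Algorithm \ref{algo1} with $\lceil n/2\rceil$ in place of $n$ and $M-2$ in place of $M$. Use the two initial draws as $Y_1$ and $X_1$. This fits the budget. Theorem \ref{thmS}(a) and (\ref{up1}) give the claim, because $1/n\le Q/n^2$.

For the lower bound, note that $\rho\le\rho_1+\rho_2$, where
\[
\rho_1=\min\{1,\tau/n,Q/n^2\},\qquad\rho_2=\min\{1,\tau/n,K/(nM)\}.
\]
It is enough to bound $\mathcal R$ below by a multiple of each.

\emph{The term $\rho_1$.} Admissibility gives $\beta:=Q/K\in[1,\tau]$, $\tau\le K$ and $L_0:=K^2/Q\ge1$. Note that $L_0\beta=K$ and $L_0\beta^2=Q$. Apply Lemma \ref{free} with this $\beta$, with $\alpha=\max(\beta,\tau/2)$ and with $L=\lceil L_0/2\rceil\le L_0$. It gives an error of at least $c\rho_1$, and we check that the instance lies in the class. If $\alpha=\beta$, then $\sum b_j\le L\beta\le K$ and $\sum b_j^2\le L\beta^2\le Q$. If $\alpha=\tau/2$, then $L-1\le L_0/2$ gives $\sum b_j\le\tau/2+K/2\le K$ and $\sum b_j^2\le\tau^2/4+Q/2\le Q$.

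\emph{The term $\rho_2$.} Since $n\le Q$, we have $\rho_1\ge1/n$. If $M>10^{-4}K$, then $\rho_2\le10^4/n\le10^4\rho_1$ and we are done. Otherwise $K\ge10^4M$. Apply Lemma \ref{cliques} with $\beta=1$, $\alpha=\max(1,\tau/2)$ and $N=\lfloor K/4\rfloor\ge K/5$. The instances lie in the class, because $\alpha+2N\le K$ and $\alpha^2+2N\le Q$. We have $m\le M\le N/2$ and
\[
F\le4+8n/\tau+40nM/K\le C/\rho_2 .
\]
As $n\le Q\le\tau K\le K^2$, we also have $F\le4+8K+40KM\le K^2/100\le N^2/4$. So the lemma applies, and gives an error of at least $c\rho_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bound follows as above, with $n$ stored states and $K\le Q$. For the lower bound, group the $b_j$ by the intervals $[2^i,2^{i+1})$. At most $\log_2(2\tau)$ groups are nonempty, so one of them contributes at least $Q/\log_2(2\tau)$ to $Q$. Its last index $j$ satisfies $jb_j^2\ge Q/(4\log_2(2\tau))$. Apply Lemma \ref{free} with $j$, $b_j$ and $b_1$ in place of $L$, $\beta$ and $\alpha$.
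\end{proof}

\begin{proof}[Proof of Proposition \ref{blind}]
Take two states, let $f$ be the indicator of one of them, and let $P(x,\cdot)=(1-1/\tau)\delta_x+\pi/\tau$. This instance lies in the class. Let $\pi(f)$ be $1/2$ or $(1+\eps)/2$, and reveal which steps are fresh draws from $\pi$. Without the values of $h$, the divergence is at most $\eps^2(2+n/\tau)$. Choose $\eps^2=1/(8+4n/\tau)$ and apply (\ref{lecam}).
\end{proof}

\subsection{Proof of Theorem \ref{thmgraph}}\label{pfgraph}

One query simulates one step of $P$, so the upper bound follows from Algorithm \ref{algo1} with $M=n$. The lower bound exposes a random graph edge by edge, as in Goldreich and Ron (2002). We use the following case of Friedman (2008, Theorem 1.1). Form a $4$-regular multigraph by joining each point to its images under two independent uniform permutations. Its second adjacency eigenvalue is at most $3.5$, with probability tending to $1$ as the number of points grows.

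Put
\[
N=\lfloor Q/1600\rfloor,\qquad D=\lceil130N/\tau\rceil,\qquad s=5n+2,\qquad F=4+8n(5s+D)/N .
\]
For $C_0$ large we have $s\le N/4$ and $D\le131N/\tau\le N/4$. Then $F\le4+12n\le N^2/4$, and $F\le C(1+n/\tau+n^2/Q)$. Define $\eps$, the sides $V_\pm$ and $f$ as in the proof of Lemma \ref{cliques}. Put an independent random $4$-regular multigraph on each side. Add a uniform matching of size $D$ between the sides, and give each unmatched vertex a loop that counts once towards its degree.

\emph{The graph is in the class with probability at least $7/8$.} For $C_0$ large, both sides satisfy Friedman's bound with this probability. Let $\Delta(u)$ be the sum over the edges of the squared increments of $u$, so that $\D(u)=\Delta(u)/(20N)$. Let $u_\pm$ be the mean of $u$ on $V_\pm$. The eigenvalue bound gives
\[
\sum_\pm\sum_{x\in V_\pm}(u(x)-u_\pm)^2\le2\Delta(u).
\]
Restricting to $u_+=u_-=0$ shows that $b_2\le20$. For a matching edge $xy$, write $u_+-u_-$ as $(u_+-u(x))+(u(x)-u(y))+(u(y)-u_-)$. Squaring and summing over the matching gives $D(u_+-u_-)^2\le9\Delta(u)$. Hence
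\[
\Var_\pi(u)\le20\D(u)+\tfrac14(u_+-u_-)^2\le(65N/D)\,\D(u).
\]
So $b_1\le\tau/2$ and $\sum b_j^2\le\tau^2/4+800N\le Q$.

\emph{The hypotheses cannot be told apart.} A query at $x$ reveals, when they are not yet known, the four images and preimages of $x$, whether $x$ is matched, and its partner. At most $s$ vertices are ever met.

Given the past, each image, preimage or partner is uniform in a pool. The pool is one side with at most $s$ known vertices removed. It has size $L\ge3N/4$ under the null and $L'=L\pm\eps N\ge N/2$ under the alternative, and it contains $j\le s$ vertices already met. The crawler sees which of these is drawn, or that the vertex is new. By (\ref{chi}), the $\chi^2$ divergence is at most $8\eps^2s/N$.

The event that $x$ is matched has conditional probability $j/L$ or $j/L'$. Here $j\le D$ counts the matching edges not yet revealed, and $L$ or $L'$ counts the vertices of unknown status on the side of $x$. The divergence is at most $8\eps^2D/N$. Each initial draw contributes at most $2\eps^2$, as before.

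The total is at most $\eps^2F\le1/4$. By (\ref{lecam}), under one hypothesis the error is at least $\eps/4$ with probability at least $1/4$. With probability at least $1/8$ this happens on a graph of the class. So some graph of the class has mean squared error at least $\eps^2/128\ge c/F$.\qed

\subsection{Proof of Theorem \ref{thmgen}}\label{pfgen}

Condition on the stored states. Let $R$ be the kernel of step (ii), let $W=(P+R)/2$, and let $w$ be the density of $q\,d\lambda$ with respect to $\pi$. The accepted moves of $R$ have stationary law $\min(w(x),w(y))\pi(dx)\pi(dy)$. This expression is symmetric, and it is positive semidefinite because $\min(w(x),w(y))=\int_0^\infty\one_{\{w(x)>s\}}\one_{\{w(y)>s\}}ds$. So $R$ is reversible with nonnegative spectrum, $W$ satisfies (A), and $(X_t)$ is stationary. This gives unbiasedness. By (\ref{plain}) and Lemma \ref{var}, the conditional mean squared error is at most $2\tau/n$.

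Put $r=q/\bar\varphi=M^{-1}\sum_i\kappa(Z_i,\cdot)$, $\xi=r-1$, $m=\pi(r)$ and $H=\ip\xi{G\xi}$. For any $u$ we have $\ip\xi u=\mu(B^*u)-\pi(B^*u)$. The centred version of $B^*u$ satisfies the hypothesis of Lemma \ref{var} for $P$, with $V=\|G^{1/2}B^*u\|^2$. Apply (\ref{archive}) with $u=G^{1/2}e$, and sum over $e$ in an orthonormal basis. This gives
\begin{equation}\label{EH}
\E H\le K_T/M+4Q_T/n .
\end{equation}
Next, $m=\mu(\psi)$ with $\psi=B^*1$. By (A0), $0\le\psi\le1/a$, and $\pi(\psi)=1$. So $\Var_\pi(\psi)\le1/a$, and (\ref{archive}) with Chebyshev's inequality gives
\begin{equation}\label{smallm}
\Pr(m<1/2)\le\frac4a\Big(\frac1M+\frac{4\tau}n\Big).
\end{equation}

Now suppose that $m\ge1/2$. Given $u$, let $v=|u-\pi(ru)/m|$, so that $|\ip{\bar f}u|\le\pi(v)$. We have
\[
m\,\pi(v)=\pi(rv)-\ip\xi{v-\pi(v)}\le\pi(rv)+\sqrt{H\D(u)} .
\]
Since $w\ge ar$,
\[
\iint\min(r(x),r(y))(u(x)-u(y))^2\pi(dx)\pi(dy)\le2\D_R(u)/a .
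\]
Also $\iint r(x)r(y)\max(r(x),r(y))\pi(dx)\pi(dy)\le2m\|r\|^2$. The Cauchy--Schwarz inequality then gives
\[
\pi(rv)\le\frac1m\iint r(x)r(y)|u(x)-u(y)|\,\pi(dx)\pi(dy)\le2\|r\|\sqrt{\frac{\D_R(u)}{am}} .
\]
Finally $\|r\|^2\le2+2H$, because $G\ge I$, and $a\le1$. Together these bounds give
\[
\ip{\bar f}u^2\le8\Big(\frac{8\|r\|^2}a+H\Big)\D_W(u)\le\frac{136(1+H)}a\,\D_W(u).
\]
By Lemma \ref{var}, the conditional mean squared error is at most $544(1+H)/(an)$ when $m\ge1/2$. It is at most $2\tau/n$ when $m<1/2$. Taking expectations and using (\ref{EH}) and (\ref{smallm}) proves the theorem.\qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. and Fill, J. A. (2002). \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph.

Andrieu, C., Jasra, A., Doucet, A. and Del Moral, P. (2011). On nonlinear Markov chain Monte Carlo. \emph{Bernoulli} 17.

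Atchad\'e, Y. F. (2006). Resampling from the past to improve on MCMC algorithms. arXiv:math/0605452.

Atchad\'e, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. \emph{Ann. Appl. Probab.} 20, 841--868.

Avrachenkov, K., Ribeiro, B. and Sreedharan, J. K. (2015). Bayesian inference of online social network statistics via lightweight random walk crawls. arXiv:1510.05407.

Azarmehr, A., Behnezhad, S., Ghafari, A. and Sudan, M. (2026). Markov chains with rewinding. arXiv:2602.16028.

Ben-Hamou, A., Oliveira, R. I. and Peres, Y. (2018). Estimating graph parameters via random walks with restarts. \emph{Proc. SODA}.

Broder, A., Karlin, A., Raghavan, P. and Upfal, E. (1994). Trading space for time in undirected $s$-$t$ connectivity. \emph{SIAM J. Comput.} 23.

Chauveau, D. and Vandekerkhove, P. (2002). Improving convergence of the Hastings--Metropolis algorithm with an adaptive proposal. \emph{Scand. J. Statist.} 29.

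Chierichetti, F. and Haddadan, S. (2018). On the complexity of sampling vertices uniformly from a graph. \emph{Proc. ICALP}. arXiv:1710.08815.

Cook, S. and Rackoff, C. (1980). Space lower bounds for maze threadability on restricted machines. \emph{SIAM J. Comput.} 9.

Ding, Q. and Anantharam, V. (2026). True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

Doshi, V., Hu, J. and Eun, D. Y. (2023). Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. \emph{Proc. ICML}. arXiv:2305.05097.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195.

Goldreich, O. and Ron, D. (2002). Property testing in bounded degree graphs. \emph{Algorithmica} 32.

Katzir, L., Liberty, E. and Somekh, O. (2011). Estimating sizes of social networks via biased sampling. \emph{Proc. WWW}.

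Komorowski, T., Landim, C. and Olla, S. (2012). \emph{Fluctuations in Markov Processes}. Springer.

Kou, S., Zhou, Q. and Wong, W. H. (2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. \emph{Ann. Statist.} 34, 1581--1619.

Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.} 8.

Lindsey, M., Weare, J. and Zhang, A. (2022). Ensemble Markov chain Monte Carlo with teleporting walkers. \emph{SIAM/ASA J. Uncertain. Quantif.} 10.

Peres, Y., Sauerwald, T., Sousi, P. and Stauffer, A. (2017). Intersection and mixing times for reversible chains. \emph{Electron. J. Probab.} 22. arXiv:1412.8458.

Pillai, N. S. and Smith, A. (2013). Finite sample properties of adaptive Markov chains via curvature. arXiv:1309.6699.

Schmidler, S. C. and Woodard, D. B. (2011). Lower bounds on the convergence rates of adaptive MCMC methods. Technical report.
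}

\end{document}
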